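# A SHORT PROOF OF THE CONVERGENCE BOUND FOR COMPETING NETWORK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhao, Cai, and Sayed recently stated a mean-square convergence theorem for two competing teams that run diffusion learning with an inference factor $\kappa\ge0$. We give a short, self-contained proof of this theorem. The algorithm is written as one adapt-then-combine recursion, and its coupled error is treated as the mean square of a single norm. A one-step estimate in this norm then proves the result for every $\kappa$, with explicit constants and with no preliminary consensus analysis or burn-in period. The contraction factor we obtain is no larger than the stated one, and the general-sum and time-varying versions follow directly.

***Index Terms***— Competing networks, diffusion learning, Nash equilibrium, mean-square stability

## 1. INTRODUCTION

In a competing networks problem, two teams of agents seek a Nash equilibrium, although each agent knows only its own risk and communicates only with its neighbors. A convergence proof must therefore control two errors that drive each other: the distance of the team averages from the equilibrium, and the disagreement among the agents.

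In the *deterministic* setting, the work [4] proved linear convergence of a gradient-tracking method for multicluster games. The work [3] treated games with one agent per player. It split the state orthogonally into consensus and disagreement parts in a weighted norm, and reduced contraction to an eigenvalue bound for a $2\times2$ matrix. There the equilibrium is a fixed point of the iteration, which is generally not so for diffusion with heterogeneous teammates.

In the *stochastic* setting, competing diffusion (CD) was introduced in [5], analyzed in [6], and extended to several teams in [7]. The work [2] added an inference step, which gives the ATC-ITC algorithm. The work [1] joined the two methods through a factor $\kappa$ and stated the theorem considered here [1, Theorem 1], with the proof omitted. Later, the work [8] proved stability and computed the steady-state bias for the quadratic game simulated in [1].

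We know of no published proof of the full theorem. The closest argument is that of [2], for $\kappa=1$. It has three stages, proved in separate appendices: an $\mathcal O(\mu^2)$ consensus bound, a perturbed recursion for the centroid, and a mean-square bound. Each stage holds after a burn-in of order $\log(1/\mu)$.

This paper makes the following contributions: 1) We prove [1, Theorem 1] by one estimate that holds from the first iteration and replaces these three stages; 2) We obtain the contraction factor $1-\nu\mu$ for every $\kappa$, with an explicit step-size range; 3) We deduce the other convergence results of [1] from the same estimate.

The tools are known. Centroid and Jordan coordinates come from [9, 10], and were used for weakly connected networks in [11] and for competing networks in [2]. Measuring both errors in one inner-product norm is the approach of [3]. Bounding a stochastic gradient through its value at the solution is standard in stochastic approximation [12] and decentralized optimization [13]. Our contribution is to combine them into a short proof.

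## 2. PROBLEM FORMULATION

The model and all five assumptions are those of [1].

### 2.1. Network Model

The teams are $\mathcal N^{(1)}=\{1,\dots,K_1\}$ and $\mathcal N^{(2)}=\{K_1+1,\dots,K\}$, where $K=K_1+K_2$. Team $t$ averages its own strategy with a nonnegative matrix $A^{(t)}\in\mathbb R^{K_t\times K_t}$. Estimates of the opposing strategy are averaged with a nonnegative matrix

$$C=\begin{bmatrix}C^{(1)}&C^{(12)}\\ C^{(21)}&C^{(2)}\end{bmatrix}\in\mathbb R^{K\times K}.\tag{1}$$

In each matrix, entry $(\ell,k)$ is the weight that agent $k$ gives to agent $\ell$.

**Assumption 1 (Connectivity).** *The columns of $A^{(1)}$, $A^{(2)}$, and $C$ sum to one. Both $A^{(1)}$ and $A^{(2)}$ are primitive, and $C$ is irreducible.* □

By the Perron–Frobenius theorem [14], $1$ is a simple eigenvalue of $A^{(t)}$ and all other eigenvalues have modulus less than one. Moreover, $A^{(t)}p^{(t)}=p^{(t)}$ for a positive vector $p^{(t)}=\mathrm{col}\{p_k\}_{k\in\mathcal N^{(t)}}$ whose entries sum to one.

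### 2.2. Two-Team Game

Team 1 minimizes $J^{(1)}$ over $x\in\mathbb R^{M_1}$ and Team 2 minimizes $J^{(2)}$ over $y\in\mathbb R^{M_2}$, where

$$J^{(t)}(x,y)\triangleq\sum_{k\in\mathcal N^{(t)}}p_kJ_k(x,y)\tag{2}$$

and $J_k$ is the differentiable risk of agent $k$. For $z=[x;y]$, let

$$F(z)\triangleq[\nabla_xJ^{(1)}(z);\ \nabla_yJ^{(2)}(z)].\tag{3}$$

**Assumption 2 (Strong monotonicity).** *There is $\nu>0$ such that, for all $z,z'$,*

$$(F(z)-F(z'))^\top(z-z')\ge\nu\|z-z'\|^2.\tag{4}$$

Since $F$ is also Lipschitz (Assumption 3 below), the map $z\mapsto z-\tau F(z)$ is a contraction for small $\tau>0$. Hence $F$ has exactly one zero $z^\star$. By (4), each team's objective is convex in its own variable, so $z^\star$ is the unique Nash equilibrium. The game is *zero-sum* if

$$J^{(1)}=-J^{(2)}.\tag{5}$$

## 3. A SINGLE NETWORK RECURSION

In the ATC-CITC algorithm of [1], agent $k$ holds a pair $\boldsymbol z_{k,i}=[\boldsymbol x_{k,i};\boldsymbol y_{k,i}]$, with $\boldsymbol z_{k,-1}=0$. Given a step size $\mu>0$ and an inference factor $\kappa\ge0$, each $k\in\mathcal N^{(1)}$ computes, for $i\ge0$,

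$$\boldsymbol x_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}a^{(1)}_{\ell k}\Big(\boldsymbol x_{\ell,i-1}-\mu\widehat{\nabla_xJ_\ell}(\boldsymbol z_{\ell,i-1})\Big),\tag{6}$$

$$\boldsymbol y_{k,i}=\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}\boldsymbol y_{\ell,i}+\sum_{\ell\in\mathcal N^{(1)}}c_{\ell k}\Big(\boldsymbol y_{\ell,i-1}+\kappa\mu\widehat{\nabla_yJ_\ell}(\boldsymbol z_{\ell,i-1})\Big),\tag{7}$$

where hats denote stochastic gradients. Team 2 does the same with $x,y$ and the team labels interchanged. CD is the case $\kappa=0$, and ATC-ITC is the case $\kappa=1$.

A *network state* is a vector $\mathcal Z=\mathrm{col}\{x_1,\dots,x_K,y_1,\dots,y_K\}$. Let $g(\mathcal Z)$ be the state whose $x_k$- and $y_k$-blocks are

$$\begin{cases}\big(\nabla_xJ_k,\ -\kappa\nabla_yJ_k\big),&k\in\mathcal N^{(1)},\\ \big(-\kappa\nabla_xJ_k,\ \nabla_yJ_k\big),&k\in\mathcal N^{(2)},\end{cases}\tag{8}$$

evaluated at $(x_k,y_k)$. Let $\mathcal Z_i$ be the state at time $i$, and let $\widehat{\boldsymbol g}_i$ be $g(\mathcal Z_{i-1})$ with stochastic gradients in place of exact ones. Substituting the within-team updates into the cross-team updates gives

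$$\mathcal Z_i=\mathcal B\,(\mathcal Z_{i-1}-\mu\widehat{\boldsymbol g}_i),\tag{9}$$

where $\mathcal B\triangleq\mathrm{diag}\{B_x\otimes I_{M_1},B_y\otimes I_{M_2}\}$ and

$$B_x\triangleq\begin{bmatrix}A^{(1)\top}&0\\ C^{(12)\top}A^{(1)\top}&C^{(2)\top}\end{bmatrix},\qquad B_y\triangleq\begin{bmatrix}C^{(1)\top}&C^{(21)\top}A^{(2)\top}\\ 0&A^{(2)\top}\end{bmatrix}.\tag{10}$$

The rows of $B_x$ and $B_y$ sum to one.

We write $[z]$ for the *consensus state* in which every agent holds $z$. The *centroid* of a state is

$$\Pi\mathcal Z\triangleq\Big[\sum_{k\in\mathcal N^{(1)}}p_kx_k;\ \sum_{k\in\mathcal N^{(2)}}p_ky_k\Big],$$

and $\boldsymbol z_{c,i}\triangleq\Pi\mathcal Z_i$. These definitions and $A^{(t)}p^{(t)}=p^{(t)}$ give

$$\Pi\mathcal B=\Pi,\qquad\Pi[z]=z,\qquad\Pi g([z])=F(z).\tag{11}$$

## 4. CONVERGENCE ANALYSIS

### 4.1. Assumptions

The following conditions hold for each $t\in\{1,2\}$, $k\in\mathcal N^{(t)}$, and $w\in\{x,y\}$.

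**Assumption 3 (Lipschitz gradients).** *For all $x,x',y,y'$,*

$$\|\nabla_wJ_k(x,y)-\nabla_wJ_k(x',y')\|\le L_f(\|x-x'\|+\|y-y'\|).\tag{12}$$

**Assumption 4 (Bounded gradient disagreement).** *For all $z$,*

$$\|\nabla_wJ_k(z)-\nabla_wJ^{(t)}(z)\|\le G.\tag{13}$$

**Assumption 5 (Gradient noise).** *Let $\mathcal F_{i-1}$ be generated by the states up to time $i-1$. The noise $\boldsymbol s=\widehat{\nabla_wJ_k}(\boldsymbol z_{k,i-1})-\nabla_wJ_k(\boldsymbol z_{k,i-1})$ satisfies*

$$\mathbb E\{\boldsymbol s\mid\mathcal F_{i-1}\}=0,\qquad\mathbb E\{\|\boldsymbol s\|^2\mid\mathcal F_{i-1}\}\le\sigma^2.\tag{14}$$

By (12), (14), and induction, all iterates have finite second moments. Applying (4) and (12) to two points that differ only in $x$ shows that $\nu\le L_f$.

### 4.2. Main Results

We first construct the matrices that define the coupled error.

**Lemma 1.** *Under Assumption 1, there are a (possibly complex) matrix $\mathcal R$ and a number $\gamma\in(0,1]$ such that, for every state $\mathcal Z$,*

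$$\mathcal R\mathcal Z=0\iff\mathcal Z\text{ is a consensus state},\qquad\|\mathcal R\mathcal B\mathcal Z\|\le(1-\gamma)\|\mathcal R\mathcal Z\|.\tag{15}$$

*Proof.* Suppose that $C^{(2)\top}v=\theta v$ with $v\ne0$ and $|\theta|\ge1$. If $k\in\mathcal N^{(2)}$ maximizes $|v_k|$, then $|v_k|\le\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}|v_\ell|\le|v_k|$. The maximizers therefore give weight only to one another, which contradicts the irreducibility of $C$.

It follows that the block triangular matrix $B_x$ has the simple eigenvalue $1$, with all other eigenvalues in the open unit disc. Take a Jordan decomposition $B_x=V\,\mathrm{diag}\{1,\Lambda_x\}V^{-1}$, with the off-diagonal entries scaled small enough that $\|\Lambda_x\|<1$. The last $K-1$ rows of $V^{-1}$ form a matrix $P_R^\top$ with kernel $\mathrm{span}\{\mathbb 1\}$ and $P_R^\top B_x=\Lambda_xP_R^\top$. Obtain $Q_R^\top$ and $\Lambda_y$ from $B_y$ in the same way. Then (15) holds with $\mathcal R=\mathrm{diag}\{P_R^\top\otimes I_{M_1},Q_R^\top\otimes I_{M_2}\}$ and $1-\gamma=\max\{\|\Lambda_x\|,\|\Lambda_y\|\}$. □

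Fix any $\mathcal R$ and $\gamma$ that satisfy (15). By (11) and (15), the formula

$$\|\mathcal Z\|_\Delta^2\triangleq\|\Pi\mathcal Z\|^2+\|\mathcal R\mathcal Z\|^2\tag{16}$$

defines an inner-product norm on states. The coupled error of [1, eq. (28)] is the mean-square error in this norm:

$$\Delta_i\triangleq\mathbb E\big\{\|\boldsymbol z_{c,i}-z^\star\|^2+\|\mathcal R\mathcal Z_i\|^2\big\}=\mathbb E\|\mathcal Z_i-[z^\star]\|_\Delta^2.\tag{17}$$

The spectral factors $P_R,Q_R$ are not unique. Corollary 1 below covers choices that are not scaled to satisfy (15).

Choose network constants $0<a\le b$ such that $a\|\mathcal Z\|\le\|\mathcal Z\|_\Delta\le b\|\mathcal Z\|$, and set

$$L\triangleq\frac ba\sqrt{2(1+\kappa^2)}\,L_f,\qquad S\triangleq b^2(1+\kappa^2)K(\sigma^2+2G^2).\tag{18}$$

Note that $L\ge L_f\ge\nu$.

**Lemma 2.** *Under Assumptions 1–5 and (5), the map $g$ is $L$-Lipschitz in $\|\cdot\|_\Delta$, and*

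$$\mathbb E\|\widehat{\boldsymbol g}_i\|_\Delta^2\le2L^2\Delta_{i-1}+S.\tag{19}$$

*Proof.* By $F(z^\star)=0$ and (5), both partial gradients of both team objectives vanish at $z^\star$. Each agent has one block of weight $1$ and one of weight $-\kappa$ in (8). Hence (12), (13), and (14) give, respectively,

$$\begin{aligned}\|g(\mathcal Z)-g(\mathcal Z')\|^2&\le2(1+\kappa^2)L_f^2\|\mathcal Z-\mathcal Z'\|^2,\\ \|g([z^\star])\|^2&\le(1+\kappa^2)KG^2,\\ \mathbb E\|\widehat{\boldsymbol g}_i-g(\mathcal Z_{i-1})\|^2&\le(1+\kappa^2)K\sigma^2.\end{aligned}$$

The first line gives the Lipschitz claim. Since the noise has zero conditional mean,

$$\begin{aligned}\mathbb E\|\widehat{\boldsymbol g}_i\|_\Delta^2&=\mathbb E\|g(\mathcal Z_{i-1})\|_\Delta^2+\mathbb E\|\widehat{\boldsymbol g}_i-g(\mathcal Z_{i-1})\|_\Delta^2\\ &\le2L^2\Delta_{i-1}+2b^2\|g([z^\star])\|^2+b^2(1+\kappa^2)K\sigma^2\le2L^2\Delta_{i-1}+S.\qquad\square\end{aligned}$$

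The theorem of [1] involves two network constants $c_1,c_2$ and a threshold $\mu_o$, whose values are not given there. We allow any $c_1,c_2$ with $c_1+c_2\ge0$ and give $\mu_o$ explicitly.

**Theorem 1.** *Suppose that Assumptions 1–5 and (5) hold, that $\kappa\ge0$, and that*

$$0<\mu<\mu_o\triangleq\min\left\{\frac{\gamma\nu}{4L^2},\ \frac{\nu}{8L_f^2+8(c_1+c_2)(1-\kappa)^2}\right\}.\tag{20}$$

*Then, for every $i\ge0$,*

$$\Delta_i\le(1-\nu\mu)\Delta_{i-1}+\frac{S\mu^2}{\gamma}\le d\,\Delta_{i-1}+\mathcal O\big((1+\kappa^2)\mu^2\big),\tag{21}$$

*where*

$$d\triangleq(1+\nu\mu)(1-2\mu\nu+4L_f^2\mu^2)+8(c_1+c_2)(1-\kappa)^2\mu^2<1.\tag{22}$$

*Moreover,*

$$\limsup_{i\to\infty}\Delta_i\le\frac{S\mu}{\gamma\nu}\le\frac{2b^2}{\gamma\nu}\Big(\mu K(\sigma^2+G^2)+\kappa^2\mu K(\sigma^2+G^2)\Big).\tag{23}$$

*Proof.* Let $\boldsymbol e_i=\boldsymbol z_{c,i}-z^\star$ and $\boldsymbol u_i=\mathcal R\mathcal Z_i$, and write $\boldsymbol e,\boldsymbol u$ for their values at time $i-1$. By (9) and (15), $\|\boldsymbol u_i\|\le(1-\gamma)\|\boldsymbol u\|+\mu\|\mathcal R\widehat{\boldsymbol g}_i\|$. Convexity of the square then gives

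$$\|\boldsymbol u_i\|^2\le(1-\gamma)\|\boldsymbol u\|^2+\frac{\mu^2}{\gamma}\|\mathcal R\widehat{\boldsymbol g}_i\|^2.\tag{24}$$

By (9) and (11), $\boldsymbol e_i=\boldsymbol e-\mu\Pi\widehat{\boldsymbol g}_i$. The conditional mean of $\Pi\widehat{\boldsymbol g}_i$ is $\Pi g(\mathcal Z_{i-1})$, and (11) and Lemma 2 show that

$$\|\Pi g(\mathcal Z_{i-1})-F(\boldsymbol z_{c,i-1})\|\le L\|\mathcal Z_{i-1}-[\boldsymbol z_{c,i-1}]\|_\Delta=L\|\boldsymbol u\|.$$

Since $\boldsymbol e^\top F(\boldsymbol z_{c,i-1})\ge\nu\|\boldsymbol e\|^2$ by (4), expanding the square yields

$$\mathbb E\|\boldsymbol e_i\|^2\le\mathbb E\big\{(1-2\nu\mu)\|\boldsymbol e\|^2+2\mu L\|\boldsymbol e\|\|\boldsymbol u\|+\mu^2\|\Pi\widehat{\boldsymbol g}_i\|^2\big\}.\tag{25}$$

Add the expectation of (24) to (25), and use

$$2\mu L\|\boldsymbol e\|\|\boldsymbol u\|\le\frac{2L^2\mu^2}{\gamma}\|\boldsymbol e\|^2+\frac\gamma2\|\boldsymbol u\|^2.$$

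The coefficient of $\|\boldsymbol u\|^2$ becomes $1-\gamma/2$, which is at most $1-2\nu\mu$ by (20) and $\nu\le L$. Using $\gamma\le1$ and then (19), we obtain

$$\begin{aligned}\Delta_i&\le\Big(1-2\nu\mu+\frac{2L^2\mu^2}{\gamma}\Big)\Delta_{i-1}+\frac{\mu^2}{\gamma}\mathbb E\|\widehat{\boldsymbol g}_i\|_\Delta^2\\ &\le\Big(1-2\nu\mu+\frac{4L^2\mu^2}{\gamma}\Big)\Delta_{i-1}+\frac{S\mu^2}{\gamma}.\end{aligned}$$

By (20), $4L^2\mu^2/\gamma\le\nu\mu\le1/4$. This proves the first inequality in (21), and iterating it gives (23). Finally,

$$d=1-\nu\mu+\mu^2\big[4L_f^2(1+\nu\mu)-2\nu^2+8(c_1+c_2)(1-\kappa)^2\big].$$

The bracket is positive because $\nu\le L_f$, and it is less than $\nu/\mu$ by (20). Hence $1-\nu\mu<d<1$, which completes (21) and (22). □

Relations (21)–(23) are the conclusions (30)–(32) of [1]. No prior bound on the consensus error is needed, because the network contracts that error by a fixed fraction $\gamma$, which absorbs the $\mathcal O(\mu)$ cross term in (25).

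### 4.3. Consequences

The first consequence is that the choice of spectral factors does not matter. In any spectral decomposition of $B_x$ or $B_y$, the rows of the inverse eigenbasis that belong to the non-unit eigenvalues annihilate $\mathbb 1$. This property alone suffices.

**Corollary 1.** *Let $\mathcal R'$ be any fixed matrix that vanishes on consensus states, and define $\Delta_i'$ by the first expression in (17) with $\mathcal R'$ in place of $\mathcal R$. Under the conditions of Theorem 1,*

$$\Delta_i'\le(1-\nu\mu)\Delta_{i-1}'+\mathcal O\big((1+\kappa^2)\mu^2\big)$$

*for all $i\ge0$, with a constant that may also depend on $\|z^\star\|$. The bound (23) holds for $\Delta_i'$ up to a factor that depends only on $\mathcal R$ and $\mathcal R'$.*

*Proof.* By (15), there is $r\ge1$ such that $\|\mathcal R'\mathcal Z\|^2\le r\|\mathcal R\mathcal Z\|^2$ for all states. Thus $\Delta_i'\le r\Delta_i$, which gives the second claim. For $U_i\triangleq\mathbb E\|\boldsymbol u_i\|^2$, relations (19) and (24) give

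$$U_i\le(1-\gamma)U_{i-1}+\frac{\mu^2}{\gamma}(2L^2\Delta_{i-1}+S).\tag{26}$$

The zero initialization gives $U_{-1}=0$ and, by (21), $\Delta_i\le\|z^\star\|^2+S\mu/(\gamma\nu)$. Using (20) in (26), we get

$$U_i\le\frac{\mu^2}{\gamma^2}\Big(2L^2\|z^\star\|^2+\frac{3S}{2}\Big)=\mathcal O\big((1+\kappa^2)\mu^2\big)$$

for all $i$. Since $|\Delta_i'-\Delta_i|\le rU_i$, the first claim follows from (21). □

The next result contains Corollary 1 and Theorem 2 of [1].

**Corollary 2.** *(a) Without (5) and Assumption 4, the first inequalities in (21) and (23) still hold, with $S$ replaced by $b^2\big((1+\kappa^2)K\sigma^2+2\|g([z^\star])\|^2\big)$. If $\kappa=0$ and Assumption 4 is kept, Theorem 1 holds unchanged without (5).*

*(b) Suppose that Assumptions 1–5 and (5) hold, and that iteration $i$ uses a deterministic factor $\kappa_i\in[0,1]$. If (20) holds for both $\kappa=0$ and $\kappa=1$, then (21) and (22) hold at time $i$ with $\kappa=\kappa_i$. If $\kappa_i\to0$, then (23) holds with $\kappa=0$.*

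*Proof.* (a) The two dropped conditions were used only to bound $g([z^\star])$. When $\kappa=0$, only own-strategy gradients appear in (8), so $F(z^\star)=0$ and (13) already give $\|g([z^\star])\|^2\le KG^2$.

(b) Each entry of the minimum in (20) is monotone in $\kappa\in[0,1]$, so (20) holds for every $\kappa_i$. The proof of (21) concerns a single iteration, and the norm (16) does not depend on $\kappa$. The last claim follows by iterating (21), whose additive term tends to its value at $\kappa=0$. □

The same inequalities also remove $\kappa$, $G$, and the network from the leading term of (23).

**Corollary 3.** *Under the conditions of Theorem 1,*

$$\limsup_{i\to\infty}\Delta_i\le\frac{2\sigma^2}{\nu}\,\mu+\frac{4L^2S}{\gamma^2\nu^2}\,\mu^2.\tag{27}$$

*Proof.* Let bars denote upper limits. By (20), (23), and (26), we have $\bar\Delta\le S\mu/(\gamma\nu)$ and $\bar U\le3S\mu^2/(2\gamma^2)$. The noise in $\Pi\widehat{\boldsymbol g}_i$ consists of two convex combinations of the noises in (14), and $\Pi g([z^\star])=0$. Hence $\mathbb E\|\Pi\widehat{\boldsymbol g}_i\|^2\le L^2\Delta_{i-1}+2\sigma^2$. Using $2L\|\boldsymbol e\|\|\boldsymbol u\|\le\nu\|\boldsymbol e\|^2+L^2\|\boldsymbol u\|^2/\nu$ in (25) now gives

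$$\limsup_{i\to\infty}\mathbb E\|\boldsymbol e_i\|^2\le\frac{L^2}{\nu^2}\bar U+\frac\mu\nu\big(L^2\bar\Delta+2\sigma^2\big).$$

Adding $\bar U$ and using $\nu\le L$ and $\gamma\le1$ proves (27). □

## 5. ILLUSTRATIVE EXAMPLE

The factor $d$ in (22) is smallest at $\kappa=1$, and the bound (23) is smallest at $\kappa=0$. The work [1] reads these two facts as a speed-accuracy trade-off. They are comparisons of upper bounds, and the following example shows that they need not carry over to the error itself.

Take one agent per team, scalar strategies, and

$$C=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad J_1(x,y)=-J_2(x,y)=\frac\nu2(x^2-y^2),$$

with independent zero-mean gradient noises of variance $\sigma^2$. Assumptions 1–5 hold. The two agents always agree, and for every $\kappa$,

$$\Delta_i=(1-\nu\mu)^2\Delta_{i-1}+2\sigma^2\mu^2.$$

For $\nu\mu<2$, the error therefore tends to $2\sigma^2\mu/(\nu(2-\nu\mu))$. Neither the rate nor the limit depends on $\kappa$. The example also shows that the order $\mu$ in (23) cannot be improved. For quadratic games in which inference does change the steady-state error, in either direction, see [8].

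## 6. CONCLUSION

We proved the convergence theorem of [1] by writing ATC-CITC as a single recursion and estimating one iteration in the norm that defines the coupled error. The argument applies to every inference factor and gives explicit constants. It uses the zero-sum structure and the disagreement bound only at the equilibrium, and it extends directly to general-sum games and time-varying inference factors.

## 7. REFERENCES

[1] Y. Zhao, H. Cai, and A. H. Sayed, "On the convergence speed-accuracy trade-off in competing network learning," in *Proc. IEEE International Workshop on Machine Learning for Signal Processing (MLSP)*, 2026.

[2] Y. Zhao, H. Cai, and A. H. Sayed, "Diffusion stochastic learning over adaptive competing networks," *IEEE Transactions on Signal Processing*, vol. 74, pp. 1141–1155, 2026; arXiv:2504.19635.

[3] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981, 2020.

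[4] M. Meng and X. Li, "On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information," *Automatica*, vol. 151, art. 110919, 2023.

[5] S. Vlaski and A. H. Sayed, "Competing adaptive networks," in *Proc. IEEE Statistical Signal Processing Workshop (SSP)*, 2021, pp. 71–75.

[6] V. Shashkov, F. R. M. Pavan, H. Cai, and A. H. Sayed, "Stability and performance analysis of diffusion learning for two-network competing problems," in *Proc. IEEE MLSP*, 2025, pp. 1–6.

[7] W. Perng, V. Shashkov, H. Cai, and A. H. Sayed, "Diffusion stochastic learning over multi-team network games," in *Proc. IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)*, 2026.

[8] Y. Wei and C. Wang, "When does opponent inference hurt? Topology-dependent centroid bias in competing diffusion networks," arXiv:2612.33366, 2026.

[9] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks—Part I: Transient analysis," *IEEE Transactions on Information Theory*, vol. 61, no. 6, 2015.

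[10] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Foundations and Trends in Machine Learning*, vol. 7, no. 4–5, pp. 311–801, 2014.

[11] B. Ying and A. H. Sayed, "Information exchange and learning dynamics over weakly connected adaptive networks," *IEEE Transactions on Information Theory*, vol. 62, no. 3, 2016.

[12] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[13] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. International Conference on Machine Learning (ICML)*, 2020.

[14] C. D. Meyer, *Matrix Analysis and Applied Linear Algebra*, SIAM, 2023.
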